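Claude

*Autonomous unpublished manuscript*

*Article*

# Necessary and Sufficient Conditions for Asymptotic Normality of the Empirical Dependent Tail Value-at-Risk at the Parametric Rate

**Abstract:** The Dependent Tail Value-at-Risk (DTVaR) is the mean of a target loss given that this loss and an associated loss fall in a window bounded by their quantiles. We study its empirical estimator at fixed levels, from $m$ independent and identically distributed pairs, with ties broken at random. For every bivariate distribution for which the DTVaR is defined, we give three conditions that are together necessary and sufficient for a normal limit at rate $\sqrt m$. Under the first two conditions, we also determine when a limit of any kind exists and identify it. Normality holds for every copula at almost all levels, provided that the upper tail of the target loss is cut off by the window or is square integrable. It can also hold where the DTVaR is not differentiable in its levels. When the Dependent Conditional Tail Variance (DCTV) is positive and finite, the variance of a normal limit always exceeds it, contrary to an earlier claim, and we give confidence intervals with the correct asymptotic coverage.

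**Keywords:** Dependent TVaR (DTVaR); Dependent Conditional Tail Variance (DCTV); asymptotic normality; concomitants; nonsmooth copula

## 1. Introduction

A tail risk measure is usually reported with a standard error, and the standard error rests on a limit theorem. For the Tail Value-at-Risk (TVaR), Brazauskas et al. (2008) gave such a theorem, and Bartl and Eckstein (2024) gave finite-sample bounds. The Modified TVaR of Jadhav et al. (2013) is a trimmed mean. Stigler (1973) showed that the sample trimmed mean is asymptotically normal exactly when the quantile function is continuous at the trimming levels.

Conditioning on a second loss leads to sums of concomitants; see Bhattacharya (1974) and Yang (1981). Gribkova and Zitikis (2019) proved asymptotic normality for weighted allocations. Their assumptions include a finite second moment and a regression function that is locally of bounded variation and continuous at the jumps of the weight. Gribkova et al. (2022a, 2022b) developed consistency and inference for the tail conditional allocation. For the empirical copula, Segers (2012) obtained a Gaussian limit under continuous partial derivatives, and Bücher et al. (2014) treated copulas with kinks. Shapiro (1991), Dümbgen (1993) and Fang and Santos (2019) studied plug-in estimators of directionally differentiable functionals.

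Brahim et al. (2018) conditioned on both losses being large, and Goegebeur et al. (2024) studied estimation in that setting at extreme levels. Josaphat and Syuhada (2021) added upper bounds on both losses and called the result the Dependent TVaR (DTVaR). Syuhada et al. (2022) introduced its nonparametric estimators. Their Theorem 3 asserts a normal limit whose variance is the Dependent Conditional Tail Variance (DCTV), under continuity of the target distribution at two quantiles. We shall see that this variance is incorrect, and that this hypothesis does not ensure any normal limit.

Our main result, Theorem 1, replaces that assertion by an exact criterion for normality at rate $\sqrt m$, for independent observations and fixed levels. It presupposes no second moment, no continuity of the margins and no derivative of the copula, even a directional one. To our knowledge, the earlier normality theorems for risk measures of this kind with an associated loss give sufficient conditions only.

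Section 2 fixes the notation. Section 3 states the criterion and two explicit consequences. Section 4 treats the variance and confidence intervals. Section 5 presents two examples, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. The Dependent Tail Value-at-Risk and Its Levels

Let $X$ be the target loss and $Y$ the associated loss. Take independent uniform variables $\zeta,\zeta'$, independent of $(X,Y)$, and put

$$U=(1-\zeta)F_X(X-)+\zeta F_X(X),\qquad V=(1-\zeta')F_Y(Y-)+\zeta'F_Y(Y).$$

Then $U$ and $V$ are uniform and $X=F_X^{-1}(U)$ almost surely (Rüschendorf 2009). Let $C$ be the distribution function of $(U,V)$. We identify a rectangle with the event that $(U,V)$ lies in it.

The window is $R=[\alpha,\alpha_1]\times[\delta,\delta_1]$, and $p=P(R)$. For the DTVaR one takes $\alpha,\delta\in(0,1)$ and

$$\alpha_1=\alpha+(1-\alpha)^{1+a},\qquad \delta_1=\delta+(1-\delta)^{1+d},\qquad a,d\ge0.$$

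We allow any $0\le\alpha<\alpha_1\le1$ and $0\le\delta<\delta_1\le1$. A level is *free* if it lies in $(0,1)$, and $t\in\mathbb R^k$ is the vector of free levels.

**Standing assumption.** We have $k\ge1$, $p>0$ and $E[|X|1_R]<\infty$. If $\alpha=0$, then $X$ is bounded below.

For $\alpha,\delta\in(0,1)$, this only says that the DTVaR is defined. The DTVaR and the DCTV are

$$\theta=E[X\mid R],\qquad \tau^2=E[(X-\theta)^2\mid R]\in[0,\infty].\tag{1}$$

If the margins are continuous at the relevant quantiles, $R$ is almost surely the event that both losses lie between their quantiles.

For $s$ near $t$, let $R(s)$ be the window whose free levels are $s$. Let $R^r$ be the window with every free edge moved outward by $r$. The DTVaR of the capped loss, as a function of the levels, is

$$T_r(s)=E[\min(X,1/r)\mid R(s)].\tag{2}$$

Let $J$ be the vector of those indicators among $1\{U\le\alpha\}$, $1\{U\le\alpha_1\}$, $1\{V\le\delta\}$, $1\{V\le\delta_1\}$ that belong to free levels. Its covariance matrix $\Sigma$ may be singular. With $B=(B_1,\dots,B_k)$ uniform on the Euclidean unit ball of $\mathbb R^k$, define for small $r>0$

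$$\xi_r=\frac{T_r(t+r\Sigma^{1/2}B)-\theta}{r}.\tag{3}$$

The law of $\xi_r$ involves no sampling. It records how the difference quotients of the DTVaR are distributed over a small ellipsoid of levels.

## 3. The Estimation of DTVaR

Let $(X_i,Y_i,U_i,V_i)$, $i\le m$, be independent copies of $(X,Y,U,V)$. Form $\hat t$ by replacing each free level $t_j$ with the $\lceil mt_j\rceil$-th order statistic of the corresponding coordinate, $U$ or $V$. The estimator is

$$\hat\theta_m=\frac{\sum_{i=1}^mX_i1_{R(\hat t)}(U_i,V_i)}{\sum_{i=1}^m1_{R(\hat t)}(U_i,V_i)},\tag{4}$$

with $0/0=0$. It averages the $X_i$ whose two ranks lie in the window, ties being broken at random. For a sample without ties, it is estimator (10) of Syuhada et al. (2022). Below, normal laws may be degenerate.

**Theorem 1.** *Under the standing assumption, consider the following conditions, where $r\downarrow0$:*

- *(C1) $\tau^2<\infty$;*
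- *(C2) $P(\{X>1/r\}\cap R^r)=o(r^2)$;*
- *(C3) $\xi_r\to_d\sigma B_1$ for some $\sigma\ge0$.*

*(a) The sequence $\sqrt m(\hat\theta_m-\theta)$ converges to a normal law if and only if (C1), (C2) and (C3) hold. In that case,*

$$\sqrt m(\hat\theta_m-\theta)\to_d\mathcal N\Big(0,\ \frac{\tau^2}{p}+\sigma^2\Big).\tag{5}$$

*(b) Under (C1) and (C2), the sequence converges in distribution if and only if $\xi_r\to_d\xi$ for some random variable $\xi$. Its limit is then*

$$\frac{\tau}{\sqrt p}\,N+\rho\,\xi,\tag{6}$$

*where $N,\rho,\xi$ are independent, $N$ is standard normal, $\rho>0$, and $\rho^2$ is chi-square with $k+2$ degrees of freedom.*

The density of $B_1$ is proportional to $(1-x^2)^{(k-1)/2}$. For the DTVaR with $a=d=0$, condition (C3) therefore asks for a semicircle law. The combination of a tail condition and truncated means follows the pattern of the classical normal convergence criterion (Gnedenko and Kolmogorov 1954).

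Often the following condition holds. It is automatic when $\alpha_1<1$.

$$E[X^21_{R^\eta}]<\infty\quad\text{for some }\eta>0.\tag{7}$$

It implies (C1) and (C2). It also gives $T_r=T+o(r)$ uniformly near $t$, where $T(s)=E[X\mid R(s)]$. Under (7), the cap can thus be dropped and only (C3) remains.

**Theorem 2.** *(a) If (7) holds and $T$ is differentiable at $t$, then (5) holds with $\sigma^2=\nabla T(t)^\top\Sigma\nabla T(t)$.*

*(b) Fix $a,d\ge0$ and any law of $(X,Y)$. If $a=0$, assume $E[(X^+)^2]<\infty$. Then part (a) applies at Lebesgue-almost every $(\alpha,\delta)\in(0,1)^2$ for which $p>0$.*

When only one edge of the window may be irregular, (C3) reduces to the existence of a derivative. Let $e_j$ be the $j$-th coordinate vector.

**Theorem 3.** *Suppose that, for one index $j$, some constants $c_i$ $(i\ne j)$ and every $w\in\mathbb R^k$,*

$$T_r(t+rw)=T_r(t+rw_je_j)+r\sum_{i\ne j}c_iw_i+o(r).\tag{8}$$

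*Then $\sqrt m(\hat\theta_m-\theta)$ converges to a normal law if and only if (C1) and (C2) hold and there is a constant $c_j$ with*

$$T_r(t+rxe_j)=\theta+c_jrx+o(r)\quad\text{for every }x\in\mathbb R.\tag{9}$$

*In that case, $\sigma^2=\sum_{i,l}c_ic_l\Sigma_{il}$.*

**Remark 1.** Condition (8) is void for $k=1$. This covers the tail conditional allocation $E[X\mid V\ge\delta]$ of a loss bounded below. If also $E[X^2]<\infty$, its estimator is asymptotically normal exactly when $v\mapsto E[X1\{V\le v\}]$ is differentiable at $\delta$. For this allocation and such losses, the bounded variation, continuity and growth hypotheses of Gribkova and Zitikis (2019, Theorem 2.6 of the arXiv version) can thus be replaced by one necessary condition.

**Remark 2.** Let the margins be continuous, let $\alpha,\delta\in(0,1)$, and let $a>0$ or $E[(X^+)^2]<\infty$. Estimator (13) of Syuhada et al. (2022) alters a bounded number of summands in (4), each of size $o_P(\sqrt m)$. Their smoothed estimator (14) changes the numerator further by at most twice a telescoping sum of spacings, which is also $o_P(\sqrt m)$. Our results then apply to both.

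## 4. The Asymptotic Variance and Confidence Intervals

### 4.1. The Variance

Put

$$g_1(u)=E[(X-\theta)1\{\delta\le V\le\delta_1\}\mid U=u],\qquad g_2(v)=E[(X-\theta)1\{\alpha\le U\le\alpha_1\}\mid V=v].$$

Assume (7), and let $C$ have a bounded density near each corner where two free edges meet. Moving the edges together differs from moving them one at a time only on small squares at those corners, where $X$ is bounded. Hence

$$P(R(t+h))\,\{T(t+h)-\theta\}=\sum_j\pm\int_{t_j}^{t_j+h_j}g(x)\,dx+O(|h|^2).$$

Here $g$ is $g_1$ or $g_2$ according to the coordinate, and the sign is negative for lower levels. If these functions are continuous at the free levels, then

$$\nabla T(t)=p^{-1}\big(-g_1(\alpha),\ g_1(\alpha_1),\ -g_2(\delta),\ g_2(\delta_1)\big),$$

with the entries of nonfree levels omitted. If they are continuous at all free levels but one, then (8) holds.

The variance in (5) differs from the DCTV for two reasons. Only about $mp$ observations enter the average, and the edges of the window are estimated. Let $\Phi$ be the standard normal distribution function and $z_{\gamma/2}=\Phi^{-1}(1-\gamma/2)$.

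**Corollary 1.** *Let $0<\tau^2<\infty$. Then $\sqrt m(\hat\theta_m-\theta)$ does not converge to $\mathcal N(0,\tau^2)$. If the limit (6) holds and $\hat\tau\to_P\tau$, the interval $\hat\theta_m\pm z_{\gamma/2}\hat\tau/\sqrt m$ has limiting coverage at most $2\Phi(z_{\gamma/2}\sqrt p)-1$.*

This is the form of interval (20) in Syuhada et al. (2022). Their Table 2 reports $p=0.0095$ at $\alpha=\delta=0.9$. For that value, the limiting coverage of a nominal 95% interval is below 16%.

### 4.2. Confidence Intervals for DTVaR

Theorem 1 supplies the limit law required by the subsampling method of Politis and Romano (1994). Choose $l\to\infty$ with $l/m\to0$. Compute (4) on each of $\lfloor m/l\rfloor$ disjoint blocks of size $l$, obtaining $\hat\theta^{(1)},\hat\theta^{(2)},\dots$ Let $\hat q_u$ be the empirical $u$-quantile of the numbers $\sqrt l(\hat\theta^{(i)}-\hat\theta_m)$.

**Corollary 2.** *Suppose that $\tau>0$, that (C1) and (C2) hold, and that $\xi_r$ converges in distribution. Then, for $\gamma\in(0,1)$,*

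$$P\big(\hat\theta_m-m^{-1/2}\hat q_{1-\gamma/2}\le\theta\le\hat\theta_m-m^{-1/2}\hat q_{\gamma/2}\big)\to1-\gamma.$$

*In particular, this holds whenever $\tau>0$ and a normal limit exists.*

## 5. Estimation under Two Nonsmooth Copulas

In both examples, $(X,Y)=(U,V)$ and $a=d=0$, so that (7) holds.

**Example 1.** Let $C$ have density $1+\frac12\operatorname{sgn}(u-\frac12)\operatorname{sgn}(v-\frac12)$, and take $(\alpha,\delta)=(\frac12,\frac34)$. Near $t$, the function $T$ does not depend on its second argument. In the first argument, its right derivative is $1/2$ and its left derivative is $1/6$. By Theorem 3 there is no normal limit, although the margins are continuous and the density is bounded.

The next example shows that (C3) cannot in general be replaced by differentiability. It is inspired by the nonlinear normal functions of normal variables found by Shepp (1964) and DasGupta and Shepp (2004). The additional constraint here is that the function must arise from a copula.

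**Example 2.** There is an absolutely continuous copula such that, at $(\alpha,\delta)=(\frac12,\frac12)$, the matrix $\Sigma$ is nonsingular and $T$ is not differentiable, yet

$$\sqrt m(\hat\theta_m-\theta)\to_d\mathcal N\big(0,\,4\tau^2+\tfrac1{16}\big).$$

The construction is given in Appendix A.

## 6. Conclusions

At fixed levels and rate $\sqrt m$, normality of the empirical DTVaR is decided by three things: the variance inside the window, the large losses next to it, and the local distribution of difference quotients. With at most one irregular edge, in the sense of (8), the last condition amounts to differentiability. In general it is strictly weaker. Intervals based on the DCTV alone can be far too short, whereas those of Corollary 2 have the nominal limiting coverage under its conditions. We have not treated serial dependence, levels that vary with $m$, or normalizations other than $\sqrt m$.

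## Appendix A

We begin with a decomposition that needs only the standing assumption. Whenever $r$ and $m$ occur together without further specification, $r=m^{-1/2}$.

Choose $\eta>0$ so that, in each coordinate, the closed intervals of radius $2\eta$ about the free levels are disjoint and lie in $(0,1)$. Choose $x_0\ge0$ with $x_0\ge F_X^{-1}(u+\eta)$ for every free level $u$ of the first coordinate. For $1/r>x_0$, put

$$b=(\min(X,x_0)-\theta)1_{R^\eta},\qquad H=(X-x_0)^+1_{R^\eta},\qquad H_r=\min(H,1/r-x_0).$$

The variable $b$ is bounded. On $R^\eta$ we have $X-\theta=b+H$ and $\min(X,1/r)-\theta=b+H_r$. If $\alpha_1<1$, then $H=0$. If $\alpha$ is free, then $H>0$ forces $U>\alpha+\eta$. Thus, for $|s-t|_\infty\le\eta$, the product $H1_{R(s)}$ does not depend on the levels of the first coordinate.

Let $\mathcal J$ index the free levels of the second coordinate. For $|w|_\infty\le\eta/r$, write $\Delta_{r,w}=1_{R(t+rw)}-1_R$. For $j\in\mathcal J$, define

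$$\ell_r(w)=\frac{E[b\Delta_{r,w}]}r,\qquad M_{j,r}(x)=\frac{E[H_r\Delta_{r,xe_j}]}r,\qquad \hat M_{j,m}(x)=\frac1{\sqrt m}\sum_{i=1}^mH_i\Delta_{r,xe_j}(U_i,V_i),$$

where $H_i$ is the value of $H$ at the $i$-th observation. Set

$$\psi_r(w)=r^{-1}E[(b+H_r)\Delta_{r,w}]=\ell_r(w)+\sum_{j\in\mathcal J}M_{j,r}(w_j).$$

The functions $\ell_r$ vanish at $0$ and have a common Lipschitz constant, because $U$ and $V$ are uniform. The functions $M_{j,r}$ and $\hat M_{j,m}$ are monotone. They are nonnegative when $x$ points *outward* ($x<0$ for $\delta$, $x>0$ for $\delta_1$), and nonpositive when it points inward.

Put $W_m=\sqrt m(\hat t-t)$ and

$$N_m=\frac1{\sqrt m}\sum_i(X_i-\theta)1_{R(\hat t)}(U_i,V_i),\qquad Z_m=\frac1{\sqrt m}\sum_i(X_i-\theta)1_R(U_i,V_i).$$

The linear expansion of uniform sample quantiles (van der Vaart 1998, Corollary 21.5) gives

$$W_m=-\frac1{\sqrt m}\sum_i(J_i-t)+o_P(1)\to_dW\sim\mathcal N(0,\Sigma).$$

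Rectangles form a Vapnik–Chervonenkis class. Hence $\sqrt m(\hat\theta_m-\theta)=N_m/(p+o_P(1))$, and it suffices to study $N_m$. The class $\{b1_A:A\text{ a rectangle}\}$ is Donsker, so its empirical process is asymptotically equicontinuous in $L^2$ (van der Vaart 1998, Lemma 19.24). Therefore

$$N_m=Z_m+\ell_r(W_m)+\sum_{j\in\mathcal J}\hat M_{j,m}(W_{m,j})+o_P(1).\tag{A1}$$

Under (C1), $(Z_m,W_m)\to_d(Z,W)$ with $Z\sim\mathcal N(0,p\tau^2)$. The vector $J$ is almost surely constant on $R$, and $E[(X-\theta)1_R]=0$. So $Z$ and $W$ are uncorrelated, hence independent.

Finally, the block of $\Sigma$ indexed by $\mathcal J$ is nonsingular. This gives the following fact.

**(O)** For every $\kappa\ge0$, with positive probability all $W_j$, $j\in\mathcal J$, point outward and exceed $\kappa$ in modulus. The same holds for the inward direction. Both statements hold for $\Sigma^{1/2}B$ when $\kappa>0$ is small.

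**Lemma A1.** *If $N_m$ converges to a normal law, then (C1) and (C2) hold.*

**Proof.** *Step 1: (C1).* Suppose that $\tau^2=\infty$. Then $H$ has infinite variance conditionally on $\delta\le V\le\delta_1$. Let $S_m$ be the sum of the $H_i$ whose $V_i$ lies in the empirical range of the second coordinate. By (A1) and the boundedness of $b$, the sequence $m^{-1/2}(S_m-mE[H1_R])$ is tight.

Let $I=\{i:\delta\le V_i\le\delta_1\}$, and let $\mathcal F$ be generated by $I$ and the observations outside $I$. Let $E_m$ be the event that $|I|\ge m(\delta_1-\delta)/2$ and all $W_{m,j}$, $j\in\mathcal J$, point outward. This event is $\mathcal F$-measurable, and $\liminf P(E_m)>0$ by (O). On $E_m$, the empirical levels of $V$ are determined by $\mathcal F$, and $S_m$ equals $\sum_{i\in I}H_i$ plus an $\mathcal F$-measurable term.

Given $\mathcal F$, the $H_i$, $i\in I$, are independent with a fixed law of infinite variance. Let $f$ be its characteristic function. Fatou's lemma for the symmetrized law gives $(1-|f(u)|^2)/u^2\to\infty$ as $u\to0$. Esseen's (1968) inequality states that, for any random variable $S$ and an absolute constant $c_0$,

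$$\sup_xP(|S-x|\le K)\le c_0K\int_{|u|\le1/K}|Ee^{iuS}|\,du.$$

Applying it conditionally on $\mathcal F$, and then using dominated convergence, we obtain for each $K$

$$P\big(E_m,\ |S_m-mE[H1_R]|\le K\sqrt m\big)\le c_0K\int_{|u|\le1/K}|f(u/\sqrt m)|^{m(\delta_1-\delta)/2}\,du\to0.$$

This contradicts tightness.

*Step 2: (C2).* By (C1), $P(\{X>1/r\}\cap R)=o(r^2)$. Suppose that (C2) fails along $r_n\to0$, and take $m=\lfloor r_n^{-2}\rfloor$. For some $\lambda>0$, along these $m$,

$$P\big(\{X>\sqrt m\}\cap(R^{1/\sqrt m}\setminus R)\big)\ge\lambda/m.$$

As $V$ has no atoms, this event has a subevent $A_m$ of probability exactly $\lambda/m$. Let $D_m$ count the observations in $A_m$.

For a centered square-integrable $g$, the Cauchy–Schwarz inequality gives

$$\big|E[(e^{ig/\sqrt m}-1)1_{A_m}]\big|\le m^{-1}\big(\lambda E[g^21_{A_m}]\big)^{1/2}=o(1/m).$$

Consequently,

$$Ee^{ig/\sqrt m+iu1_{A_m}}=1-\frac{Eg^2}{2m}+\frac{\lambda(e^{iu}-1)}m+o(1/m).$$

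Hence $(Z_m,W_m,D_m)\to_d(Z,W,D)$, where $D$ is Poisson with mean $\lambda$ and independent of $(Z,W)$.

If all $W_{m,j}$, $j\in\mathcal J$, point outward and exceed $1$ in modulus, the sum over $\mathcal J$ in (A1) is at least $D_m(1-x_0/\sqrt m)$. Intersect this event with $\{Z_m>-1,\ |W_m|<K,\ D_m=n\}$, for a large fixed $K$. By (O) and the portmanteau theorem, the limit $N_\infty$ of $N_m$ satisfies

$$P(N_\infty\ge n-K_1)\ge K_2\lambda^n/n!\qquad(n\ge1),$$

with $K_1$ and $K_2>0$ independent of $n$. No normal law has such a tail. $\square$

**Lemma A2.** *Assume (C1) and (C2), and suppose that $N_m$ or $\xi_{1/\sqrt m}$ is tight. Then every sequence $r_n\to0$ has a subsequence along which $\ell_{r_n}\to\ell$ locally uniformly and each $M_{j,r_n}$ converges pointwise to a finite monotone function $M_j$. Call $\psi(w)=\ell(w)+\sum_{j\in\mathcal J}M_j(w_j)$ a tangent. Along that subsequence, for every $c>0$ and $m_n=\lceil(cr_n)^{-2}\rceil$,*

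$$p\,\xi_{cr_n}\to_dc^{-1}\psi(c\Sigma^{1/2}B),\qquad N_{m_n}\to_dZ+c^{-1}\psi(cW).\tag{A2}$$

**Proof.** *Step 1: estimates.* Applying (C2) at the radius $r\max(K,1/\varepsilon)$ gives

$$P(\{X>\varepsilon/r\}\cap R^{Kr})=o(r^2)\qquad(\varepsilon,K>0).\tag{A3}$$

Replacing the cap $1/r$ by $1/(cr)$ changes the capped loss by $O(1/r)$, and on $R^{Kr}$ it does so only on an event of the form (A3). Therefore

$$M_{j,cr}(x)=c^{-1}M_{j,r}(cx)+o(1),\qquad \psi_{cr}(w)=c^{-1}\psi_r(cw)+o(1),\tag{A4}$$

uniformly for bounded $x,w$ and for $c$ in compact subsets of $(0,\infty)$. Condition (C1) gives $E[(X-1/r)^+1_R]=o(r)$. So, uniformly for bounded $w$,

$$\frac{T_r(t+rw)-\theta}r=\frac{\psi_r(w)+o(1)}{p+o(1)}.\tag{A5}$$

Fix $x$. By (A3), with probability tending to one, replacing $H$ by $H_r$ leaves $\hat M_{j,m}(x)$ unchanged. The capped sum has mean $M_{j,r}(x)$. Splitting at $H_r=\varepsilon/r$ bounds its variance by

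$$E[H_r^2|\Delta_{r,xe_j}|]\le\varepsilon|M_{j,r}(x)|+o(1)$$

for each $\varepsilon>0$. Hence

$$\hat M_{j,m}(x)=M_{j,r}(x)+o_P\big((1+|M_{j,r}(x)|)^{1/2}\big).\tag{A6}$$

*Step 2: compactness.* Take a small $\kappa>0$ as in (O). Suppose that $|M_{j,r}(x)|\to\infty$ along a subsequence of $r=m^{-1/2}$, for some $j$ and some $x=\pm\kappa$. By (A6), $|\hat M_{j,m}(x)|\to\infty$ in probability along it.

On the outward or inward event of (O), according to the direction of $x$, all terms indexed by $\mathcal J$ have the same sign and cannot cancel. By monotonicity, (A1) and (A5) then show that neither $N_m$ nor $\xi_{1/\sqrt m}$ is tight. This is a contradiction, so $M_{j,1/\sqrt m}(\pm\kappa)$ is bounded.

Given $x\ne0$ and a small $r$, choose $m$ with $m^{-1/2}=cr$ and $c\in[|x|/\kappa,2|x|/\kappa]$. Then (A4) and monotonicity show that $M_{j,r}(x)$ is bounded as $r\to0$. The theorems of Arzelà–Ascoli and Helly now give the subsequence.

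Call $w$ *regular* if each $M_j$ is continuous at $w_j$. At such a point, $\psi$ is continuous, and monotonicity gives $\psi_{r_n}(w_n)\to\psi(w)$ whenever $w_n\to w$. For each $c>0$, both $cW$ and $c\Sigma^{1/2}B$ are almost surely regular, since their coordinates have no atoms. The first part of (A2) follows from (A4) and (A5).

*Step 3: the random argument.* We claim that

$$N_m=Z_m+\psi_r(W_m)+o_P(1).\tag{A7}$$

It is enough to prove this along subsequences on which $M_{j,r}\to M_j$ for all $j\in\mathcal J$. Since $M_j$ is almost surely continuous at $W_j$, there is a finite grid such that, with probability above $1-\varepsilon$, $W_j$ lies inside a cell across which $M_j$ changes by less than $\varepsilon$. At the grid points, $M_{j,r}$ and $\hat M_{j,m}$ both converge in probability to $M_j$, by (A6). Both are monotone, so

$$\limsup P\big(|\hat M_{j,m}(W_{m,j})-M_{j,r}(W_{m,j})|>2\varepsilon\big)\le\varepsilon.$$

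Together with (A1), this proves (A7).

Finally, $m_n^{-1/2}=c_nr_n$ with $c_n\to c$. By (A4) and (A7),

$$N_{m_n}=Z_{m_n}+c_n^{-1}\psi_{r_n}(c_nW_{m_n})+o_P(1).$$

The extended continuous mapping theorem gives the second part of (A2). $\square$

**Proof for Theorem 1.** The first $k$ coordinates of a uniform point on the unit sphere of $\mathbb R^{k+2}$ are uniform on the unit ball of $\mathbb R^k$. Hence $\rho B$ is standard normal when $\rho$ is independent of $B$, and we may write $W=\rho\Sigma^{1/2}B$.

*Part (b), sufficiency.* Let $\xi_r\to_d\xi$. By (A2), $c^{-1}\psi(c\Sigma^{1/2}B)$ has the law of $p\xi$, for every tangent $\psi$ and every $c>0$. Conditioning on $\rho$ shows that $\psi(W)$ has the law of $p\rho\xi$. By (A2) with $c=1$, every subsequence of $N_m$ has a further subsequence converging to $Z+p\rho\xi$. Division by $p$ gives (6).

*Part (b), necessity.* Suppose that $N_m$ converges in distribution. Let $\phi$ be the characteristic function of its limit divided by that of $Z$. By (A2), every tangent satisfies

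$$Ee^{i\lambda\psi(cW)}=\phi(c\lambda)\qquad(c>0,\ \lambda\in\mathbb R).\tag{A8}$$

Fix $\lambda$, and put $h_\psi(x)=E\exp\{i\lambda\psi(x\Sigma^{1/2}B)\}$ for $x>0$. This function is bounded. It is continuous because $x\Sigma^{1/2}B$ is almost surely regular. Equation (A8) reads $Eh_\psi(c\rho)=\phi(c\lambda)$. So the integrals

$$\int_0^\infty h_\psi(x)\,x^{k+1}e^{-x^2/(2c^2)}\,dx,\qquad c>0,$$

do not depend on $\psi$. By uniqueness of the Laplace transform in the variable $x^2$, and by continuity, neither does $h_\psi(1)$. Thus $\psi(\Sigma^{1/2}B)$ has the same law for all tangents. By (A2), $\xi_r$ converges in distribution.

*Part (a).* Under (C1)–(C3), part (b) gives (5), since $\rho B_1$ is standard normal.

Conversely, suppose that the limit is normal. Lemma A1 gives (C1) and (C2), and part (b) gives $\xi_r\to_d\xi$. Dividing characteristic functions in (6) shows that $\rho\xi\sim\mathcal N(\mu,\sigma^2)$ for some $\mu$ and some $\sigma\ge0$.

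For $\sigma'>\sigma$ and $x>0$,

$$P(|\rho\xi|>x)\ge P(|\xi|>\sigma')\,e^{-x^2/(2\sigma'^2)}.$$

Letting $x\to\infty$ shows that $|\xi|\le\sigma$ almost surely. If $\sigma=0$, we are done. Otherwise,

$$P(|\rho\xi|>x)\le P(\rho>x/\sigma)=O\big(x^ke^{-x^2/(2\sigma^2)}\big),$$

which forces $\mu=0$. Now $E\rho^n\,E\xi^n=E\rho^n\,E(\sigma B_1)^n$ for all $n$. Bounded variables are determined in law by their moments, so (C3) holds. $\square$

**Proof for Theorem 2.** In part (a), $\xi_r\to\nabla T(t)^\top\Sigma^{1/2}B$ pointwise. By rotation invariance, the limit has the law of $\sigma B_1$, and Theorem 1 applies.

In part (b), condition (7) holds. Fix $\varepsilon>0$, consider $\alpha>\varepsilon$, and put $\Gamma(u,v)=E[X1\{\varepsilon<U\le u,\ V\le v\}]$. The function $\Gamma$ is locally Lipschitz on $(\varepsilon,1)\times[0,1]$. When $a=0$, the function $\Gamma(1,\cdot)$ is absolutely continuous. The copula $C$ is Lipschitz.

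The numerator and denominator of $T(s)$ are the alternating sums of $\Gamma$ and $C$ over the corners of $R(s)$. By the theorems of Rademacher and Lebesgue, each corner term is differentiable in its free arguments outside a null set. The maps $\alpha\mapsto\alpha_1$ (for $a>0$) and $\delta\mapsto\delta_1$ (for $d>0$) are smooth and have one critical point each. The exceptional pairs $(\alpha,\delta)$ therefore form a null set. Take the union over $\varepsilon=1/n$. $\square$

**Proof for Theorem 3.** Under (8) and (9), $\xi_r\to\sum_ic_i(\Sigma^{1/2}B)_i$ pointwise. Sufficiency and the variance follow from Theorem 1.

Conversely, assume a normal limit. Then (C1) and (C2) hold. By (A2) and (5), $\psi(cW)/(pc)\sim\mathcal N(0,\sigma^2)$ for every tangent $\psi$ and every $c>0$. Write $\sum_{i\ne j}c_iW_i=\beta W_j+N'$, with $N'$ centered normal and independent of $W_j$. Put

$$G_r(x)=\psi_r(xe_j)/p+\beta x,\qquad G(x)=\psi(xe_j)/p+\beta x.$$

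By (8) and (A5), $\psi(cW)/(pc)=G(cW_j)/c+N'$. Hence $G(cW_j)$ has the law of $scW_j$, for a number $s\ge0$ that depends on neither $c$ nor $\psi$. Uniqueness of the Laplace transform gives, for almost every $x>0$ and all rational $\lambda$,

$$e^{i\lambda G(x)}+e^{i\lambda G(-x)}=2\cos(\lambda sx).$$

That is, $\{G(x),G(-x)\}=\{sx,-sx\}$ for almost every $x>0$.

We show that all the functions $G$ equal one linear function almost everywhere. This is clear if $s=0$, so let $s>0$. Each $G$ is a Lipschitz function plus a monotone function, whose direction depends only on $j$. After changing the sign of all $G_r$ and $G$ if necessary, we have $G(y)-G(x)\le L(y-x)$ for $x<y$ and some constant $L$. So, on $(0,\infty)$, the ratio $G(x)/x$ cannot pass from $-s$ to $s$ as $x$ increases. Thus, for some $x_*\in[0,\infty]$ and almost every $x$,

$$G(x)=sx\ \text{ if }|x|<x_*,\qquad G(x)=-sx\ \text{ if }|x|>x_*.$$

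Let $A(r)=\int_0^1G_r(x)\,dx$. If $r_n$ generates $G$ and $y_n\to y>0$, then (A4) and bounded convergence give

$$A(y_nr_n)\to y^{-2}\int_0^yG(x)\,dx.\tag{A9}$$

If $A(r_n)\ge0$ for all $n$, then $x_*\ge1/\sqrt2$, and so $A(r_n/2)\to s/2$. By compactness, $A(r)\ge0$ implies $A(r/2)>0$ for all small $r$. Hence $A(2^{-n})$ is either eventually nonnegative or eventually negative.

Take any tangent. Along a subsequence of its generating sequence, there are $y_n\to y\in[1,2]$ such that $y_nr_n$ is a power of $2$. Apply (A9) to $2^ly_n$, for each integer $l$. In the first case, letting $l\to\infty$ gives $x_*=\infty$. In the second, letting $l\to-\infty$ gives $x_*=0$.

All $G$ therefore agree almost everywhere with one linear function. Being Lipschitz plus monotone, they agree with it everywhere. So $G_r$ converges pointwise to that function, and (A5) gives (9). $\square$

**Proof for Corollary 1.** Since some level is free, $p<1$. The variance in (5) therefore exceeds $\tau^2$. For the second claim, the limit (6) is continuous, so the coverage tends to $P(|\tau N/\sqrt p+\rho\xi|\le z_{\gamma/2}\tau)$. Conditionally on $\rho\xi$, this probability is largest when $\rho\xi=0$. $\square$

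**Proof for Corollary 2.** The limit (6) has a continuous, strictly increasing distribution function $F$. The variables $\sqrt l(\hat\theta^{(i)}-\theta)$ are independent, their number tends to infinity, and their common distribution function tends to $F$. By Chebyshev's inequality, their empirical distribution function tends to $F$ in probability at each point. Also, $\sqrt l(\hat\theta_m-\theta)\to_P0$. Hence $\hat q_u\to_PF^{-1}(u)$, and Slutsky's lemma completes the proof. $\square$

**Proof for Example 2.** Subscripts on $f$, $g$ and $D$ denote partial derivatives in this proof.

*Step 1: a nonlinear function with the semicircle law.* Let $\omega$ be smooth, odd and nondecreasing on $[-1,1]$, zero on $[-\frac12,\frac12]$, with $\omega(1)=1$. For $0<\varepsilon<1/\pi$, put

$$\Theta(s)=s+\varepsilon\int_{\pi/2}^s\omega(\sin x)\,dx.$$

This is an increasing diffeomorphism of $\mathbb R$ satisfying

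$$\Theta(s+2\pi)=\Theta(s)+2\pi,\quad \Theta(\pm\tfrac\pi2)=\pm\tfrac\pi2,\quad \Theta(s)-\Theta(-s)=2s,\quad |\Theta(s)-s|<\tfrac12.$$

Define $\varphi(\Theta(s))=\cos s$, and let $f(w)=|w|\varphi(\vartheta)$, where $\vartheta$ is the polar angle of $w\in\mathbb R^2$. For $s\in[0,\pi]$, the set $\{\varphi\ge\cos s\}$ is an arc of length $2s$. Hence $f(B)$ has the law of $B_1$.

The function $f$ vanishes at $(0,1)$ and has maximum $1$ on the unit circle. If it were linear, it would be $\pm w_1$. But its maximum is attained at the angle $\Theta(0)\in(-\frac12,0)$. So $f$ is not linear.

*Step 2: the mixed derivative.* Away from the origin,

$$f_{12}(w)=-|w|^{-1}(\varphi+\varphi'')(\vartheta)\sin\vartheta\cos\vartheta.$$

With $y=\varepsilon\omega(\sin s)$, two differentiations of $\varphi(\Theta(s))=\cos s$ give

$$\Theta'(s)^3(\varphi+\varphi'')(\Theta(s))=\cos s\,\big[y(1+y)(2+y)+\varepsilon\omega'(\sin s)\sin s\big].$$

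The bracket vanishes for $|\sin s|\le\frac12$. Elsewhere it is zero or has the sign of $\sin s$, which is then the sign of $\sin\Theta(s)$. Also, $\cos s$ and $\cos\Theta(s)$ have the same sign. Therefore $f_{12}\le0$.

*Step 3: the copula.* Let $g(w)=w_1-f(w)$. Fix a smooth real function $\chi$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$, with

$$\int_0^{1/2}\chi(x)\,dx=\int_0^{1/2}x\chi(x)\,dx=0.$$

Put

$$D(w)=\tfrac12\chi(w_1)\chi(w_2)g(w),\qquad C(u,v)=uv+D(u-\tfrac12,v-\tfrac12).$$

The function $D$ is Lipschitz, smooth off the origin, and zero near the boundary of the square. Near the origin, $D_{12}=-f_{12}/2$ is nonnegative and $O(1/|w|)$, hence integrable. Elsewhere $D_{12}\to0$ uniformly as $\varepsilon\to0$, since $\varphi\to\cos$ in $C^2$. For small $\varepsilon$, $C$ is therefore a copula with density $1+D_{12}$. As $C(\frac12,\frac12)=\frac14$, we have $p=\frac14$, and $\Sigma$ is $\frac14$ times the identity.

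*Step 4: the DTVaR.* Integrating first in $v$, and then by parts in $u$, gives

$$E[(U-\tfrac34)1_{R(t+w)}]=(\tfrac12-w_2)\Big(\frac{w_1}4-\frac{w_1^2}2\Big)+(w_1-\tfrac14)D(w)+\int_{w_1}^{1/2}D(x,w_2)\,dx.$$

The function $g$ is Lipschitz and positively homogeneous. By dominated convergence, the last integral equals

$$\tfrac12g(1,0)\int_0^{1/2}x\chi(x)\,dx+\tfrac12w_2\,g_2(1,0)\int_0^{1/2}\chi(x)\,dx+o(|w|)=o(|w|).$$

The whole expression is thus $\frac18(w_1-g(w))+o(|w|)=\frac18f(w)+o(|w|)$. Hence $\theta=\frac34$ and

$$T(t+w)=\theta+\tfrac12f(w)+o(|w|).$$

So $T$ is not differentiable at $t$. On the other hand, $\xi_r\to f(B)/4$, which has the law of $B_1/4$. Theorem 1 applies with $\sigma=\frac14$. $\square$

## References

- Bartl, Daniel, and Stephan Eckstein. 2024. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.
- Bhattacharya, P. K. 1974. Convergence of sample paths of normalized sums of induced order statistics. *The Annals of Statistics* 2: 1034–39.
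- Brahim, Brahim, Benatia Fatah, and Yahia Djabrane. 2018. Copula conditional tail expectation for multivariate financial risks. *Arab Journal of Mathematical Sciences* 24: 82–100.
- Brazauskas, Vytaras, Bruce L. Jones, Madan L. Puri, and Ričardas Zitikis. 2008. Estimating conditional tail expectation with actuarial applications in view. *Journal of Statistical Planning and Inference* 138: 3590–604.
- Bücher, Axel, Johan Segers, and Stanislav Volgushev. 2014. When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs. *The Annals of Statistics* 42: 1598–634.
- DasGupta, Anirban, and Larry Shepp. 2004. Chebyshev polynomials and G-distributed functions of F-distributed variables. *IMS Lecture Notes–Monograph Series* 45: 153–63.
- Dümbgen, Lutz. 1993. On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields* 95: 125–40.
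- Esseen, Carl-Gustav. 1968. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 9: 290–308.
- Fang, Zheng, and Andres Santos. 2019. Inference on directionally differentiable functions. *The Review of Economic Studies* 86: 377–412.
- Gnedenko, Boris V., and Andrey N. Kolmogorov. 1954. *Limit Distributions for Sums of Independent Random Variables*. Cambridge, MA: Addison-Wesley.
- Goegebeur, Yuri, Armelle Guillou, and Jing Qin. 2024. Dependent conditional tail expectation for extreme levels. *Stochastic Processes and Their Applications* 171: 104330.
- Gribkova, Nadezhda, and Ričardas Zitikis. 2019. Weighted allocations, their concomitant-based estimators, and asymptotics. *Annals of the Institute of Statistical Mathematics* 71: 811–35. arXiv:1710.03305.
- Gribkova, Nadezhda, Jianxi Su, and Ričardas Zitikis. 2022a. Empirical tail conditional allocation and its consistency under minimal assumptions. *Annals of the Institute of Statistical Mathematics* 74: 713–35.
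- Gribkova, Nadezhda, Jianxi Su, and Ričardas Zitikis. 2022b. Inference for the tail conditional allocation: Large sample properties, insurance risk assessment, and compound sums of concomitants. *Insurance: Mathematics and Economics* 107: 199–222.
- Jadhav, Deepak, T. V. Ramanathan, and Uttara Naik-Nimbalkar. 2013. Modified expected shortfall: A new robust coherent risk measure. *Journal of Risk* 16: 69–83.
- Josaphat, Bony Parulian, and Khreshna Syuhada. 2021. Dependent conditional value-at-risk for aggregate risk models. *Heliyon* 7: e07492.
- Politis, Dimitris N., and Joseph P. Romano. 1994. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics* 22: 2031–50.
- Rüschendorf, Ludger. 2009. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139: 3921–27.
- Segers, Johan. 2012. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18: 764–82.
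- Shapiro, Alexander. 1991. Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30: 169–86.
- Shepp, Larry. 1964. Normal functions of normal random variables. *SIAM Review* 6: 459–60.
- Stigler, Stephen M. 1973. The asymptotic distribution of the trimmed mean. *The Annals of Statistics* 1: 472–77.
- Syuhada, Khreshna, Oki Neswan, and Bony Parulian Josaphat. 2022. Estimating copula-based extension of tail value-at-risk and its application in insurance claim. *Risks* 10: 113.
- van der Vaart, Aad W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.
- Yang, Shie-Shien. 1981. Linear combinations of concomitants of order statistics with application to testing and estimation. *Annals of the Institute of Statistical Mathematics* 33: 463–70.
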